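# Numerical Dissipation and the Iteration Count of WaveHoltz with Upwind Discontinuous Galerkin Discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of the WaveHoltz iteration depends on the frequency $\omega$, the geometry and the mesh. We determine this dependence, up to constant factors and for large $\omega$, for the semi-discrete upwind discontinuous Galerkin (DG) method of any fixed total degree $P$. The domain is smooth with a smooth wave speed, or a box with constant speed, and it may be closed or trap waves. The mesh is shape regular, $\omega h$ is bounded, and elements within a wavelength of each other have comparable sizes. No pollution condition is imposed. We prove that the singular values of the DG Helmholtz matrix, truncated at $\omega$, are comparable one by one to those of the continuous Helmholtz operator with absorption $\omega(\omega h(x))^{2P+1}$. This gives matching upper and lower bounds for the worst-case iteration count. On quasi-uniform meshes the count is comparable to the smaller of a mesh-independent number and $(\omega h)^{-2P-1}$. On graded meshes it need not be monotone in the mesh size, as we show for a waveguide.

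## 1. Introduction

Time-harmonic waves in a medium with speed $c$ are described by the Helmholtz equation
$$\nabla\cdot(c^2\nabla\hat u)+\omega^2\hat u=f\quad\text{in }\Omega\subset\mathbb R^d. \tag{1}$$
At high frequency its discretizations are large and indefinite. The WaveHoltz method of Appelö, Garcia and Runborg [2] solves them by evolving the wave equation for one period, filtering the result in time, and repeating. Convergence has been established for closed domains [2], for one-dimensional impedance problems [3], and for the real part of the solution in free space [4].

Rotem, Runborg and Appelö [1] proved convergence for every stable, nonresonant semi-discretization. Their bound involves the eigenvalues of the discretization matrix and the condition number of its eigenvectors. They leave open how the iteration count depends on the frequency, boundary conditions, geometry, wave speed and mesh. They single out the upwind DG scheme, which their quantitative bound does not cover, and suggest that its dissipation speeds up the iteration.

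An answer requires upper and lower bounds for the discrete Helmholtz operator. For conforming elements of degree $P$, stability is known when $(\omega h)^{2P}$ times the scaled norm of the solution operator is small [5, 6]. Averseng, Galkowski and Spence [7] give local versions of this condition on graded meshes. Without a mesh condition the matrix can be singular [8]. Certain dissipative schemes are stable on star-shaped domains without a mesh condition [9, 10], and related estimates for hybridized DG methods appear in [11, 12]. These stability results bound the inverse from above. On uniform grids, Bloch wave analysis shows that upwind DG damps a plane wave at a rate of order $\omega(\omega h)^{2P+1}$ [13].

In this paper we show that this rate, evaluated with the local mesh size, accounts for the whole effect of the discretization on the small singular values, up to constant factors. The setting is that of the abstract, made precise in (A1)–(A3) below.

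- Theorem 1 compares, from both sides, every singular value of the DG matrix below the frequency with the corresponding singular value of a continuous absorbing problem. Nothing is assumed about trapping or about the size of the solution operator.
- Theorem 2 converts this into the worst-case WaveHoltz iteration count, and gives an upper bound for GMRES.
- Theorem 3 evaluates the count in a waveguide. As half of the mesh is coarsened, the count falls from order $\omega^3$ to $\omega^2$ and then returns to $\omega^3$.

To our knowledge, no such two-sided comparison was known on unstructured meshes.

The proofs use duality in the manner of Schatz [14], the control of jumps by upwinding [15], and a local form of the regularity splitting in [16]. The idea that dissipation can compensate for discretization error goes back to Kreiss [17], and is used for the stabilization of waves in [18]. The passage from resolvents to powers adapts an argument of Helffer and Sjöstrand [19] and Wei [20].

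Section 2 introduces the scheme and the iteration. Section 3 contains the general results and their proofs. Section 4 works out examples on graded meshes.

## 2. The Discrete Helmholtz Equation

Let $\partial\Omega=\Gamma_D\cup\Gamma_N\cup\Gamma_I$, where any part may be empty. We write the wave equation for $w=(p,\mathbf u)$ as
$$p_t+\nabla\cdot\mathbf u=-\frac1{i\omega}fe^{i\omega t},\qquad \mathbf u_t+c^2\nabla p=0,$$
with $p=0$ on $\Gamma_D$, $\mathbf u\cdot\mathbf n=0$ on $\Gamma_N$, and $\mathbf u\cdot\mathbf n=cp$ on $\Gamma_I$. For a single field, $\|\cdot\|$ is the $L^2(\Omega)$ norm. For pairs it is the energy norm,
$$\|w\|^2=\int_\Omega|p|^2+c^{-2}|\mathbf u|^2 .$$
A set in the subscript denotes the $L^2$ norm on that set.

Partition $\Omega$ into elements $K$ of diameter $h_K$, and put $h(x)=h_K$ on $K$. Let $V_h$ consist of the pairs whose components are polynomials in $x$ of total degree at most $P\ge0$ on each element. Let $\Pi$ be the unweighted $L^2$ projection onto piecewise polynomials of this degree.

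On $\partial K$, with outward normal $\mathbf n$, the outgoing characteristic is $o=o(w)=cp+\mathbf u\cdot\mathbf n$. On an interface let $o^+$ be the outgoing characteristic of the neighboring element. On $\Gamma_D,\Gamma_N,\Gamma_I$ set $o^+=-o,\ o,\ 0$, respectively. The upwind fluxes and the jump $j$ are
$$cp^\sharp=\tfrac12(o+o^+),\qquad u^\sharp=\tfrac12(o-o^+),\qquad j=j(w)=p-p^\sharp .$$
Thus
$$o=cp^\sharp+u^\sharp,\qquad u^\sharp-\mathbf u\cdot\mathbf n=cj. \tag{2}$$
Across an interface $p^\sharp$ is continuous and $u^\sharp$ changes sign. On $\partial\Omega$ the fluxes satisfy the boundary conditions.

The unforced DG scheme requires, for all $K$ and $(q,\mathbf v)\in V_h$,
$$\int_K(p_t+\nabla\cdot\mathbf u)q+\int_{\partial K}(u^\sharp-\mathbf u\cdot\mathbf n)q=0,\qquad
\int_K(c^{-2}\mathbf u_t+\nabla p)\cdot\mathbf v+\int_{\partial K}(p^\sharp-p)\,\mathbf v\cdot\mathbf n=0. \tag{3}$$
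All integrals are exact. For $c=1$ the interface fluxes are those of [1, Section 4.3]. Equation (3) has the form $w_t=A_hw$ with a real matrix $A_h$. The discrete Helmholtz equation is
$$(i\omega-A_h)\hat w_h=\Big(-\frac{\Pi f}{i\omega},\,0\Big). \tag{4}$$

### 2.1 The Semi-Discrete WaveHoltz Iteration

Given $\hat w_h^{(n)}$, let $w(t)$ be the exact solution of the forced semi-discrete equation with this initial value, and set
$$\hat w_h^{(n+1)}=\frac2T\int_0^T\Big(\cos\omega t-\frac14\Big)w(t)\,dt,\qquad T=\frac{2\pi}\omega .$$
As shown in [1], each step multiplies the error by
$$\mathcal S_h=\hat\beta(A_h/\omega),\qquad \hat\beta(z)=\frac1\pi\int_0^{2\pi}\Big(\cos s-\frac14\Big)e^{zs}\,ds .$$
We define the worst-case iteration count by
$$N_{\rm iter}=\min\{n:\ \|\mathcal S_h^n\|\le1/2\}.$$
The number of steps that reduces every initial error by a factor $\tau\le1/2$ lies between $N_{\rm iter}$ and $N_{\rm iter}\lceil\log_2(1/\tau)\rceil$.

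### 2.2 Connection to the Continuous Problem

For a frequency $\lambda>0$ and a bounded function $a\ge0$, let
$$\mathcal H_aq=\nabla\cdot(c^2\nabla q)+(\lambda^2-i\lambda a)q .$$
Its domain $\mathcal D_\lambda$ consists of the $q\in H^2(\Omega)$ with $q=0$ on $\Gamma_D$, $\partial_nq=0$ on $\Gamma_N$, and $c\,\partial_nq+i\lambda q=0$ on $\Gamma_I$. The imaginary part of Green's formula gives
$$\lambda\|a^{1/2}q\|^2+\lambda\|c^{1/2}q\|_{\Gamma_I}^2\le\|\mathcal H_aq\|\,\|q\|. \tag{5}$$
We compare the $k$-th smallest singular values of the two problems, truncated at $\lambda$:
$$\sigma_k^h(\lambda)=\min\Big\{\lambda,\inf_{\substack{W\subset V_h\\ \dim W=k}}\max_{0\ne w\in W}\frac{\|(i\lambda-A_h)w\|}{\|w\|}\Big\},\qquad
\sigma_k^a(\lambda)=\min\Big\{\lambda,\inf_{\substack{Q\subset\mathcal D_\lambda\\ \dim Q=k}}\max_{0\ne q\in Q}\frac{\|\mathcal H_aq\|}{\lambda\|q\|}\Big\}.$$
An infimum over the empty set is $+\infty$. Apart from the truncation, $1/\sigma_1^0(\omega)$ is the usual stability constant $\sup_f\omega\|\hat u\|/\|f\|$ of (1).

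## 3. Convergence Theory for the Upwind Scheme

Fix $\gamma\ge1$. We make the following assumptions.

**(A1)** (Domain.) The bounded domain $\Omega$ is of one of two types. Either $\partial\Omega$ is $C^\infty$, $c\in C^\infty(\overline\Omega)$ is positive, and each boundary component carries one of the three boundary conditions. Or $\Omega$ is a rectangular box, $c=1$, and each wall carries one of them.

**(A2)** (Mesh.) Each $K$ is a Lipschitz domain, and $h_K^{-1}K$ is a $\gamma$-bi-Lipschitz image of the unit ball. Moreover, $\omega h_K\le\gamma$, and $h_K\le\gamma h_{K'}$ whenever $\operatorname{dist}(K,K')\le1/\omega$.

**(A3)** (Absorption.) The measurable function $a$ satisfies
$$\gamma^{-1}\le\frac{a(x)}{\omega(\omega h(x))^{2P+1}}\le\gamma .$$

Assumption (A2) allows curved elements, hanging nodes and strong grading. Uniformity on the scale of a wavelength is also assumed in [7]. Assumption (A3) only specifies the comparison problem.

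We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $\Omega$, the boundary conditions, $c$, $P$ and $\gamma$. We write $X\asymp Y$ if also $Y\lesssim X$. Throughout, $\omega\ge\omega_0$, where $\omega_0$ depends on the same data, and $I_\omega=[\omega/2,3\omega/2]$.

The mechanism is as follows. No nonzero polynomial solves the homogeneous Helmholtz equation with constant speed. A DG function that oscillates at frequency $\lambda$ must therefore have jumps, and through them it loses energy at a rate of at least order $a$. The consistency error is in turn bounded by this loss. A perturbation that is bounded by the dissipation need not be small in order to preserve the size of the singular values.

**Theorem 1.** *Assume (A1)–(A3) and $\omega\ge\omega_0$. For every $\lambda\in I_\omega$ the matrix $i\lambda-A_h$ is invertible, and*
$$\sigma_k^h(\lambda)\asymp\sigma_k^a(\lambda)\qquad\text{for all }k\ge1 .$$

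**Theorem 2.** *Under the same assumptions, define*
$$\varepsilon_a=\inf_{\lambda\in I_\omega}\Big\{\frac{\sigma_1^a(\lambda)}\omega+\alpha\Big(\frac{\lambda-\omega}\omega\Big)^2\Big\},\qquad\alpha=\frac{2\pi^2-3}{12\pi}. \tag{6}$$

*(i) The WaveHoltz iteration converges, and $N_{\rm iter}\asymp1/\varepsilon_a$.*

*(ii) The singular values $t_1\le t_2\le\cdots$ of $I-\mathcal S_h$ satisfy $t_k\lesssim\sigma_k^a(\omega)/\omega\lesssim t_{2k-1}$ whenever $2k-1\le\dim V_h$.*

*(iii) GMRES for $I-\mathcal S_h$, in the energy inner product, reduces the residual by a factor $\tau\le1/2$ within $C\omega|\log\tau|/\sigma_1^a(\omega)$ steps.*

We comment on these results.

- Formula (6) is the parabolic distance of [1], with the real parts of the matrix eigenvalues replaced by a stability constant of a differential equation. Diagonalizability plays no role.
- An eigenvalue $z$ of $A_h$ with $\operatorname{Im}z=\lambda\in I_\omega$ satisfies $-\operatorname{Re}z\ge\sigma_1^h(\lambda)\gtrsim\sigma_1^a(\lambda)$. This includes the spurious eigenvalues discussed in [1].
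- Since Theorem 1 holds for all $k$, the scheme and the absorbing problem have the same number of nearly resonant states, up to a constant factor in the threshold.

On quasi-uniform meshes the effects of the geometry and the mesh separate. Let $\varepsilon_0$ be (6) with $a=0$. It does not depend on the mesh.

**Corollary 1.** *Suppose in addition that $h/\gamma\le h_K\le h$ for a number $h$. Then, for $\lambda\in I_\omega$,*
$$\sigma_k^h(\lambda)\asymp\sigma_k^0(\lambda)+\omega(\omega h)^{2P+1},\qquad N_{\rm iter}\asymp\min\Big\{\frac1{\varepsilon_0},\ \frac1{(\omega h)^{2P+1}}\Big\}.$$

*Proof.* After enlarging $\gamma$ we may take the constant $a=\omega(\omega h)^{2P+1}\lesssim\lambda$. Then $|\sigma_k^a-\sigma_k^0|\le a$, while $\sigma_k^a\ge\min\{a,\lambda\}$ by (5). Hence $\sigma_k^a\asymp\sigma_k^0+a$. ∎

The DG experiments in [1] keep $h^{P+1/2}\omega^{P+3/2}$ fixed, so that $(\omega h)^{2P+1}\asymp\omega^{-2}$. Under this rule $N_{\rm iter}\lesssim\omega^2$ for every domain in (A1), in any dimension and even at resonance. We now specialize Corollary 1 to the two classes of problems considered in [1].

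#### Dirichlet/Neumann Boundary Conditions

Let $\Gamma_I=\emptyset$, and let $\omega_j^2$ be the eigenvalues of $-\nabla\cdot c^2\nabla$, with $\omega_j\ge0$. Put $\Delta_\omega=\min\{\omega/2,\min_j|\omega-\omega_j|\}$. Here
$$\sigma_1^0(\lambda)=\min\{\lambda,\ \min_j|\omega_j^2-\lambda^2|/\lambda\}.$$
Taking $\lambda=\omega_j$ in (6), or $\lambda=\omega$ if no $\omega_j$ lies in $I_\omega$, gives $\varepsilon_0\lesssim(\Delta_\omega/\omega)^2$. The reverse bound holds because $\sigma_1^0(\lambda)\ge\Delta_\omega/2$ when $|\lambda-\omega|\le\Delta_\omega/2$. Therefore
$$N_{\rm iter}\asymp\min\{\omega^2/\Delta_\omega^2,\ (\omega h)^{-2P-1}\}.$$

#### Impedance Boundary Conditions

For any boundary conditions,
$$\sigma_1^0(\lambda)\lesssim1. \tag{7}$$
To see this, test with $\chi e^{i\lambda\psi}$, where $\chi$ is a fixed interior cutoff and $c|\nabla\psi|=1$ on its support. If the nontrapping estimate $\sigma_1^0\gtrsim1$ holds on $I_\omega$, then $\varepsilon_0\asymp1/\omega$ and
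$$N_{\rm iter}\asymp\min\{\omega,\ (\omega h)^{-2P-1}\}.$$

#### Accuracy

Dissipation that speeds up the iteration can also damage the solution. The next result relates the two effects. For $q\in\mathcal D_\lambda$ put $\varphi_q=(q,-c^2\nabla q/(i\lambda))$.

**Corollary 2.** *Assume (A1)–(A3) with $\Omega$ smooth, and let $\lambda=\omega\ge\omega_0$. If $\hat u\in\mathcal D_\omega$ solves (1), then the solution of (4) satisfies*
$$\|\varphi_{\hat u}-\hat w_h\|^2\lesssim\frac{\|a^{1/2}\hat u\|^2+\omega^{-2}\|h^{1/2}f\|^2}{\sigma_1^a(\omega)}
\lesssim N_{\rm iter}\Big(\|(\omega h)^{P+1/2}\hat u\|^2+\omega^{-4}\|(\omega h)^{1/2}f\|^2\Big).$$

In particular, the pollution term is small relative to $\|\hat u\|^2$ whenever $N_{\rm iter}$ is much less than $(\omega\max h)^{-2P-1}$.

### 3.1 Proof of Theorem 1

The proof relies on Lemmas 2 and 4 of Section 3.3. We first fix notation. For $w=(p,\mathbf u)$ and $z=(q,\mathbf v)$ let
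$$[w,z]=\int_\Omega pq-c^{-2}\mathbf u\cdot\mathbf v,\qquad w^*=(\bar p,-\bar{\mathbf u}).$$
This pairing is bilinear and symmetric, and $[w,w^*]=\|w\|^2$.

A *broken pair* has $p\in H^1(K)$, $\mathbf u\in H(\operatorname{div};K)$ and $\mathbf u\cdot\mathbf n\in L^2(\partial K)$ for each $K$. It is *conforming* if $p$ and the normal component of $\mathbf u$ are continuous across interfaces and the boundary conditions hold. In that case $j=0$. For broken pairs define
$$J(w)^2=\sum_K\int_{\partial K}c|j|^2+\int_{\Gamma_I}c|p^\sharp|^2,\qquad
E(\varphi)^2=\sum_K\Big(h_K^{-1}\|\varphi-\Pi\varphi\|_K^2+\|o(\varphi-\Pi\varphi)\|_{\partial K}^2\Big).$$
For $w\in V_h$ and $F=(i\lambda-A_h)w$, put $D(w)^2=J(w)^2+\|F\|^2/\lambda$. By Lemma 1,
$$D(w)^2\le\|F\|\,\|w\|+\|F\|^2/\lambda. \tag{8}$$

Assumption (A2) gives the usual scaled Poincaré, trace, inverse and Bramble–Hilbert inequalities on each element. It also shows that $h\lesssim1/\lambda$ and $a\lesssim\lambda$, and that $h$ and $a$ vary by bounded factors over distances $O(1/\lambda)$. Since $a$ is bounded below, (5), the Fredholm alternative and the regularity estimate (17) show that $\mathcal H_a:\mathcal D_\lambda\to L^2$ is bijective.

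Let $\delta\in(0,1)$ be a small constant. The implied constants below do not depend on it until it is fixed.

**Step 1: $\sigma_k^a\lesssim\sigma_k^h$.** Because of the truncation we may assume $s:=\sigma_k^h\le\delta\lambda$. Choose a $k$-dimensional space $W\subset V_h$ on which $\|(i\lambda-A_h)w\|\le s\|w\|$. Let $w=(p,\mathbf u)\in W$ have norm one, and let $F=(i\lambda-A_h)w$. Then $D(w)^2\lesssim s$.

We first remove the normal jumps of $\mathbf u$. On $\partial K$ set $m=cj$ away from $\Gamma_I$, and $m=-\mathbf u\cdot\mathbf n=cj-cp^\sharp$ on $\Gamma_I$. Then $\sum_K\|m\|_{\partial K}^2\lesssim J(w)^2\lesssim s$. On $K$ let $\mathbf r=\nabla\psi$, where $\psi$ has mean zero and
$$\Delta\psi=|K|^{-1}\int_{\partial K}m,\qquad\partial_n\psi=m .$$
Testing with $\bar\psi$ gives $\|\mathbf r\|_K\lesssim h_K^{1/2}\|m\|_{\partial K}$. Also $\|\nabla\cdot\mathbf r\|_K\lesssim h_K^{-1/2}\|m\|_{\partial K}$. Since $o$ involves only the normal trace of $\mathbf r$,
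$$\|\mathbf r\|^2\lesssim s/\lambda,\qquad E((0,\mathbf r))^2\lesssim s. \tag{9}$$

Put $g=(g_1,\mathbf g_2)=(p,\mathbf u+\mathbf r)^*$. By (2), $\mathbf g_2\in H(\operatorname{div};\Omega)$, and its normal trace vanishes on $\Gamma_N\cup\Gamma_I$. By (9), (12) and the bound on $\nabla\cdot\mathbf r$,
$$\|g\|\lesssim1,\qquad\|h^{1/2}\nabla\cdot\mathbf g_2\|^2\lesssim s+\lambda\lesssim\lambda .$$
Let $q\in\mathcal D_\lambda$ solve $\mathcal H_aq=\nabla\cdot\mathbf g_2-i\lambda g_1$, and put
$$\varphi=\varphi_q+(0,\mathbf g_2)/(i\lambda),\qquad X=\|q\|+1/\lambda .$$
The pair $\varphi$ is conforming and satisfies (13) with $G=g-(aq,0)$. Lemma 4, (9) and the fact that $E$ vanishes on $V_h$ give
$$\|\varphi\|\lesssim X,\qquad\|a^{1/2}q\|^2+E(\varphi)^2\lesssim X .$$

Now
$$1=[w^*,w]=[G,w]-[(0,\mathbf r)^*,w]+\int_\Omega aqp .$$
We bound the three terms by (14), (9) and (12), respectively, and obtain
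$$1\lesssim sX+(sX)^{1/2}.$$
Hence $X\gtrsim1/s$.

It remains to make the right-hand side small in $L^2$. Let $y\in\mathcal D_\lambda$ solve the coercive problem $(\mathcal H_a-2\lambda^2)y=\nabla\cdot\mathbf g_2-i\lambda g_1$. Testing with $\bar y$ gives $\|y\|\lesssim\|g\|/\lambda$. The function $\tilde q=q-y$ satisfies $\mathcal H_a\tilde q=-2\lambda^2y$. For small $\delta$ we therefore have
$$\|\mathcal H_a\tilde q\|\lesssim\lambda,\qquad\|\tilde q\|\ge X-C/\lambda\gtrsim1/s .$$
The map $w\mapsto\tilde q$ is conjugate linear, and the last bound shows that it is injective on $W$. Its range is a $k$-dimensional space on which $\|\mathcal H_a\tilde q\|\lesssim\lambda s\|\tilde q\|$. Thus $\sigma_k^a\lesssim s$.

**Step 2: $\sigma_k^h\lesssim\sigma_k^a$.** We may assume $s:=2\sigma_k^a\le\delta\lambda$. Choose a $k$-dimensional space $Q\subset\mathcal D_\lambda$ on which $\|\mathcal H_aq\|\le\lambda s\|q\|$. Let $q\in Q$ have norm one, and put $g=(-\mathcal H_aq/(i\lambda),0)$, so that $\|g\|\le s$. The conforming pair $\varphi=\varphi_q$ satisfies (13) with $G=g-(aq,0)$. Lemma 4 gives
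$$\|\varphi\|\lesssim1,\qquad\|a^{1/2}q\|^2+E(\varphi)^2\lesssim s,\qquad\|\varphi-\Pi\varphi\|^2\lesssim s/\lambda .$$

The matrix $i\lambda-A_h$ is invertible by Lemma 2. Put
$$F=(\Pi\varphi)^*,\qquad w=(i\lambda-A_h)^{-1}F,\qquad Y=\|w\|+1/\lambda .$$
Then $\|F\|\lesssim1$, and $D(w)^2\lesssim Y$ by (8). By (12) and (14),
$$\|\Pi\varphi\|^2=[F,\Pi\varphi]\lesssim\|g\|\,\|w\|+\|a^{1/2}q\|\,\|a^{1/2}w\|+D(w)E(\varphi)\lesssim sY+(sY)^{1/2}.$$
Since $\|\varphi\|\ge1$ and $\|\varphi-\Pi\varphi\|^2\lesssim sY$, we get $Y\gtrsim1/s$. For small $\delta$ this gives $\|w\|\gtrsim1/s$. The map $q\mapsto w$ is conjugate linear and injective, and $\|(i\lambda-A_h)w\|\lesssim s\|w\|$ on its range. Thus $\sigma_k^h\lesssim s$. ∎

### 3.2 Proofs of Theorem 2 and Corollary 2

Parts (i) and (ii) of Theorem 2 follow from Theorem 1 and Lemma 5. For (iii), let $\pi_n(z)=n^{-1}\sum_{l<n}z^l$. Then $\pi_n(1)=1$, and
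$$\|\pi_n(\mathcal S_h)\|=n^{-1}\|(I-\mathcal S_h^n)(I-\mathcal S_h)^{-1}\|\le\frac2{nt_1}\le\frac12\qquad\text{for }n\ge4/t_1 .$$
Powers of $\pi_n$ are admissible residual polynomials for GMRES, so (iii) follows from (ii) with $k=1$. ∎

For Corollary 2 let $\varphi=\varphi_{\hat u}$, which satisfies (13) with $G=(-f/(i\omega),0)$. Put $e=\Pi\varphi-\hat w_h$, $F=e^*$ and $w=(i\omega-A_h)^{-1}F$. By (4), (10) and the symmetry in Lemma 1,
$$[G,w]=\mathcal B(\hat w_h,w)=\mathcal B(w,\hat w_h)=[F,\hat w_h].$$
Hence (14) and (8) give
$$\|e\|^2=[F,\Pi\varphi]-[G,w]\lesssim D(w)E(\varphi)\lesssim(\sigma_1^h)^{-1/2}\|e\|\,E(\varphi).$$
Also $\|\varphi-\Pi\varphi\|^2\lesssim E(\varphi)^2/\omega$. Theorem 1 and Lemma 3 now give the first inequality. The second follows from $N_{\rm iter}\gtrsim1/\varepsilon_a\ge\omega/\sigma_1^a(\omega)$. ∎

### 3.3 Supporting Lemmas

In this section (A1)–(A3) hold, $\omega\ge\omega_0$ and $\lambda\in I_\omega$. For broken pairs $w=(p,\mathbf u)$ and $z=(q,\mathbf v)$ define
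$$\mathcal B(w,z)=i\lambda[w,z]+\sum_K\Big(\int_Kq\,\nabla\cdot\mathbf u-\mathbf v\cdot\nabla p+\int_{\partial K}j(w)\,o(z)\Big).$$
Subtracting the two equations in (3) shows that
$$\mathcal B(w,z)=[(i\lambda-A_h)w,z]\qquad\text{for }w,z\in V_h. \tag{10}$$
The first lemma records the reciprocity and energy identities of the upwind flux.

**Lemma 1.** *For broken pairs, $\mathcal B(w,z)=\mathcal B(z,w)$ and $\operatorname{Re}\mathcal B(w,w^*)=J(w)^2$. In particular, $A_h$ is dissipative in the energy inner product.*

*Proof.* Let $q^\sharp,v^\sharp$ be the fluxes of $z$. Green's formula and (2) give
$$\mathcal B(w,z)-\mathcal B(z,w)=\sum_K\int_{\partial K}(q-j(z))\,o(w)-(p-j(w))\,o(z)=\sum_K\int_{\partial K}q^\sharp u^\sharp-p^\sharp v^\sharp .$$
The interface terms cancel in pairs, and the boundary terms vanish. Similarly,
$$\operatorname{Re}\mathcal B(w,w^*)=\sum_K\operatorname{Re}\int_{\partial K}p\,\bar{\mathbf u}\cdot\mathbf n+j(c\bar p-\bar{\mathbf u}\cdot\mathbf n)=\sum_K\int_{\partial K}c|j|^2+\operatorname{Re}\big(p^\sharp\overline{u^\sharp}\big). \tag{11}$$
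The last terms sum to $\int_{\Gamma_I}c|p^\sharp|^2$. ∎

The next lemma bounds the dissipation from below and the consistency error from above.

**Lemma 2.** *Let $w=(p,\mathbf u)\in V_h$ and $F=(i\lambda-A_h)w$. With the divergence taken elementwise,*
$$\|a^{1/2}w\|+\|h^{1/2}(i\lambda p+\nabla\cdot\mathbf u)\|\lesssim D(w). \tag{12}$$
*In particular, $i\lambda-A_h$ is invertible. If $\varphi=(q,\mathbf v)$ is conforming and*
$$G=(i\lambda q+\nabla\cdot\mathbf v,\ i\lambda\mathbf v+c^2\nabla q), \tag{13}$$
*then*
$$\big|[G,w]-[F,\Pi\varphi]\big|\lesssim D(w)E(\varphi). \tag{14}$$

*Proof.* Let $M=\operatorname{diag}(1,c^{-2}I)$ and $Lw=(\nabla\cdot\mathbf u,\nabla p)$. On each element put $\rho=\Pi(i\lambda Mw+Lw)$. Testing (10) with polynomials supported in $K$ gives $\|\rho\|_K\lesssim\|F\|_K+h_K^{-1/2}\|j\|_{\partial K}$. Hence $\|h^{1/2}\rho\|\lesssim D(w)$. We claim that, with $\theta=\lambda h_K$,
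$$\lambda\theta^P\|w\|_K+\lambda\|(I-\Pi)Mw\|_K\lesssim\|\rho\|_K. \tag{15}$$

Let $\Pi_k$ be the $L^2(K)$ projection onto degree at most $k$, with $\Pi_{-1}=0$. Set $w_k=(I-\Pi_{k-1})w$, so that $w_0=w$ and $w_{P+1}=0$. For $l<k$, the product of $(\Pi_l-\Pi_{l-1})w$ with a Taylor polynomial of $M$ of degree $k-1-l$ has degree at most $k-1$. Consequently,
$$\|(I-\Pi_{k-1})M\Pi_{k-1}w\|_K\lesssim\sum_{l<k}h_K^{k-l}\|w_l\|_K,\qquad0\le k\le P+1. \tag{16}$$
Since $L$ lowers the degree, for $k\le P$ we have
$$i\lambda(Mw_k,w_k)_K=(\rho,w_k)_K-i\lambda(M\Pi_{k-1}w,w_k)_K-(Lw_{k+1},w_k)_K .$$
By (16) and the inverse inequality,
$$\lambda\|w_k\|_K\lesssim\|\rho\|_K+\lambda\sum_{l<k}h_K^{k-l}\|w_l\|_K+h_K^{-1}\|w_{k+1}\|_K .$$
Put $b_k=\lambda\theta^{P-k}\|w_k\|_K$ and $b=\max_kb_k$. Multiplying by $\theta^{P-k}\lesssim1$ gives
$$b_k\lesssim\|\rho\|_K+b/\lambda+b_{k+1}.$$
Descending from $b_{P+1}=0$, we find $b\lesssim\|\rho\|_K+b/\lambda$. For $\omega_0$ large this gives $b\lesssim\|\rho\|_K$. The first term in (15) is $b_0$. The second is $\lesssim h_Kb$, by (16) with $k=P+1$. This proves (15).

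Since $h_K\lambda^2\theta^{2P}\asymp a$ on $K$, and the first component of $\rho$ is $i\lambda p+\nabla\cdot\mathbf u$, we obtain (12). If $F=0$, then $D(w)=0$ by (8), and so $w=0$.

Finally let $e=\varphi-\Pi\varphi$. Since $j(\varphi)=0$,
$$[G,w]=\mathcal B(\varphi,w)=\mathcal B(w,\varphi)=[F,\Pi\varphi]+\mathcal B(w,e).$$
Each component of $e$ is orthogonal to polynomials of degree $P$ on each element. Therefore
$$|\mathcal B(w,e)|\le\sum_K\lambda\|(I-\Pi)Mw\|_K\|e\|_K+\|j\|_{\partial K}\|o(e)\|_{\partial K}.$$
Now (15) and the Cauchy–Schwarz inequality give (14). ∎

We next bound $E$ by the absorption. We use the norms
$$\|y\|_{m,U}^2=\sum_{|\nu|\le m}\lambda^{-2|\nu|}\|\partial^\nu y\|_{U}^2,\qquad
\|f\|_*=\sup\Big\{\Big|\int_\Omega f\psi\Big|:\ \|\psi\|_{1,\Omega}=1,\ \psi|_{\Gamma_D}=0\Big\}.$$
Norms over a ball are taken over its intersection with $\Omega$.

**Lemma 3.** *Let $q\in\mathcal D_\lambda$ and $f=\mathcal H_0q$. If $\Omega$ is smooth, then*
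$$E(\varphi_q)^2\lesssim\|a^{1/2}q\|^2+\lambda^{-2}\|h^{1/2}f\|^2 .$$
*For a box the same holds with $\|q\|_{\Gamma_I}^2+\lambda^{-3}\|f\|_*^2$ added on the right.*

*Proof.* Let $B$ be a ball of radius $\asymp1/\lambda$ centered in $\overline\Omega$. Suppose that $y$ is a weak solution of $\mathcal H_0y=f$ in $2B\cap\Omega$, with the boundary conditions on $2B\cap\partial\Omega$. Then
$$\|y\|_{2,B}\lesssim\|y\|_{2B}+\lambda^{-2}\|f\|_{2B}. \tag{17}$$
If moreover $f=0$ in $2B$, and $2B$ meets no impedance wall of a box, then
$$\|y\|_{P+2,B}\lesssim\|y\|_{2B}. \tag{18}$$
For smooth $\Omega$ these are the standard local elliptic estimates after the dilation $x\mapsto\lambda x$. For a box, (18) follows by reflection. To obtain (17) in a box, first bound $\nabla y$ by Caccioppoli's inequality. Then multiply $y$ by $e^{i\lambda\psi}$, where $\psi=\sum_l\psi_l(x_l)$ is real, with $\partial_n\psi=1$ on the impedance walls and $\partial_n\psi=0$ on the others. This turns the impedance condition into a Neumann condition, and reflection applies again.

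By polynomial approximation, the contribution of $K$ to $E(\varphi_y)^2$ is at most
$$C\lambda(\lambda h_K)^{2m-1}\|y\|_{m+1,K}^2,\qquad1\le m\le P+1. \tag{19}$$
Choose a fixed $\kappa>0$ so small that the weak form of $-\mathcal H_0$ is coercive on $H^1(\Omega)$ functions supported in a ball of radius $4\kappa/\lambda$. This is possible by Poincaré's inequality. Cover $\Omega$ by balls $B$ of radius $\kappa/\lambda$, centered in $\Omega$, whose fixed dilates have bounded overlap. We estimate the contribution of the elements meeting one ball $B$.

Suppose first that these elements have diameter at most $\kappa/\lambda$, and that $4B$ meets no impedance wall of a box. The elements then lie in $2B$. By coercivity there is a solution $q_0$ of $\mathcal H_0q_0=f$ in $4B\cap\Omega$ that satisfies the boundary conditions, vanishes outside $4B$, and obeys $\|q_0\|\lesssim\lambda^{-2}\|f\|_{4B}$. By (17) and (18),
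$$\|q_0\|_{2,2B}\lesssim\lambda^{-2}\|f\|_{4B},\qquad\|q-q_0\|_{P+2,2B}\lesssim\|q\|_{4B}+\lambda^{-2}\|f\|_{4B}.$$
Apply (19) with $m=1$ to $q_0$, and with $m=P+1$ to $q-q_0$. The contribution is $\lesssim\|a^{1/2}q\|_{4B}^2+\lambda^{-2}\|h^{1/2}f\|_{4B}^2$.

For any other ball, apply (19) with $m=1$ to $q$, and (17) on a concentric ball $B'$ of radius $C/\lambda$ that contains the elements. The contribution is $\lesssim\lambda\|q\|_{2B'}^2+\lambda^{-2}\|h^{1/2}f\|_{2B'}^2$. If one of the elements has diameter greater than $\kappa/\lambda$, then $\lambda\lesssim a$ on $2B'$. Otherwise $\Omega$ is a box, and $2B'\cap\Omega$ lies in a layer $\Lambda$ of width $O(1/\lambda)$ along $\Gamma_I$. Appendix A shows that
$$\lambda\|q\|_\Lambda^2\lesssim\|q\|_{\Gamma_I}^2+\lambda^{-3}\|f\|_*^2. \tag{20}$$
Summing over the balls completes the proof. ∎

**Lemma 4.** *Let $g=(g_1,\mathbf g_2)\in L^2\times H(\operatorname{div};\Omega)$, with $\mathbf g_2\cdot\mathbf n=0$ on $\Gamma_N\cup\Gamma_I$. If $q\in\mathcal D_\lambda$ and $\mathcal H_aq=\nabla\cdot\mathbf g_2-i\lambda g_1$, then $\|\varphi_q\|\lesssim\|q\|+\|g\|/\lambda$, and*
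$$\|a^{1/2}q\|^2+E(\varphi_q)^2\lesssim\|g\|\,\|q\|+\lambda^{-1}\|g\|^2+\lambda^{-2}\|h^{1/2}\nabla\cdot\mathbf g_2\|^2 .$$

*Proof.* Testing with $\bar q$ gives
$$\|c\nabla q\|^2-\lambda^2\|q\|^2+i\lambda\big(\|a^{1/2}q\|^2+\|c^{1/2}q\|_{\Gamma_I}^2\big)=\int_\Omega i\lambda g_1\bar q+\mathbf g_2\cdot\nabla\bar q .$$
The right side is $O(\lambda\|g\|\,\|\varphi_q\|)$. The real part gives the first claim. The imaginary part then gives
$$\|a^{1/2}q\|^2+\|q\|_{\Gamma_I}^2\lesssim\|g\|\,\|q\|+\|g\|^2/\lambda .$$
Now put $f=\mathcal H_0q=\nabla\cdot\mathbf g_2-i\lambda g_1+i\lambda aq$. Integration by parts shows that $\|f\|_*\lesssim\lambda\|g\|+\lambda\|aq\|$. Since $a\lesssim\lambda$ and $h\lesssim1/\lambda$,
$$\lambda^{-2}\|h^{1/2}f\|^2+\lambda^{-3}\|f\|_*^2\lesssim\lambda^{-2}\|h^{1/2}\nabla\cdot\mathbf g_2\|^2+\lambda^{-1}\|g\|^2+\|a^{1/2}q\|^2 .$$
Lemma 3 finishes the proof. ∎

The last lemma concerns the filter. We use the following facts from [1, Lemma 2 and its proof]. The function $\hat\beta$ is entire, and $\hat\beta(\bar z)=\overline{\hat\beta(z)}$. On the closed left half-plane $|\hat\beta|\le1$, and $|\hat\beta|$ is bounded away from one there outside any neighborhood of $\pm i$. Finally $\hat\beta(i)=1$, $\hat\beta'(i)=\pi$ and $\hat\beta''(i)=(8\pi^2-3)/6$, so that
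$$\log\hat\beta(i+t)=\pi t+\pi\alpha t^2+O(t^3). \tag{21}$$
We also use von Neumann's inequality [21]. If $Z$ is a dissipative matrix and $\phi$ is holomorphic near the closed left half-plane, then $\|\phi(Z)\|\le\sup_{\operatorname{Re}z\le0}|\phi(z)|$.

**Lemma 5.** *Let $\varepsilon_h$ be (6) with $\sigma_1^h$ in place of $\sigma_1^a$. With a universal constant $C$,*
$$1-Cn\varepsilon_h\le\|\mathcal S_h^n\|\le\min\Big\{1,\frac C{n\varepsilon_h}\Big\},\qquad C^{-1}t_k\le\frac{\sigma_k^h(\omega)}\omega\le Ct_{2k-1},$$
*for $n\ge1$ and $2k-1\le\dim V_h$.*

*Proof.* Put $Z=A_h/\omega$. Von Neumann's inequality gives $\|\mathcal S_h\|\le1$. Since $\hat\beta'$ is bounded on the half-plane, applying it to a difference quotient gives
$$\|(\mathcal S_h-\hat\beta(iy))v\|\le C\|(Z-iy)v\|,\qquad y\in\mathbb R. \tag{22}$$
With $y=1$, and since $t_k\le2$, this proves the upper bound on $t_k$.

Let $\lambda=\omega y$ attain the infimum defining $\varepsilon_h$. If $\sigma_1^h(\lambda)=\lambda$, then $\varepsilon_h\ge1/2$ and the lower bound on $\|\mathcal S_h^n\|$ is trivial. Otherwise let $v$ be a unit singular vector for $\sigma_1^h(\lambda)$. Telescoping (22) gives
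$$\|\mathcal S_h^nv\|\ge|\hat\beta(iy)|^n-Cn\sigma_1^h(\lambda)/\omega .$$
By (21), $|\hat\beta(iy)|^n\ge1-Cn(y-1)^2$, and the lower bound follows.

We next show that
$$\|(\zeta-\mathcal S_h)^{-1}\|\le C/\varepsilon_h\qquad\text{for }|\zeta|=1. \tag{23}$$
Note that $\varepsilon_h\le1$. For $\zeta$ outside a fixed neighborhood of $1$, the function $1/(\zeta-\hat\beta)$ is uniformly bounded on the half-plane, and (23) follows. For $\zeta$ near $1$, the equation $\hat\beta(z)=\zeta$ has one simple root $z_\pm$ in each of two small fixed discs about $\pm i$. Write
$$\frac1{\zeta-\hat\beta(z)}=\sum_\pm\frac1{\hat\beta'(z_\pm)(z_\pm-z)}+\phi_\zeta(z). \tag{24}$$
The remainder $\phi_\zeta$ is uniformly bounded on the two circles, and on the half-plane outside the discs. By the maximum principle it is also uniformly bounded inside the discs. Hence $\|\phi_\zeta(Z)\|\le C$.

Write $z_+=x+iy$. The real part of (21) gives $x\asymp(y-1)^2$. The smallest singular value of $z_+-Z$ is at least $x$, by dissipativity. It is also at least $\sigma_1^h(\omega y)/\omega-x$. It is therefore at least
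$$\tfrac13\big(x+\sigma_1^h(\omega y)/\omega\big)\ge\varepsilon_h/C .$$
Since $A_h$ is real, the same holds for $z_-$. This proves (23).

For $\zeta=1$, formula (24) reads
$$(I-\mathcal S_h)^{-1}=\pi^{-1}(i-Z)^{-1}+\pi^{-1}(-i-Z)^{-1}+\phi_1(Z).$$
Each resolvent on the right is within $\omega/\sigma_k^h(\omega)$ of a matrix of rank at most $k-1$. Hence $1/t_{2k-1}\le C\omega/\sigma_k^h(\omega)$.

Finally let $n\ge2$ and $\|v\|=1$. Put $y_l=\sin(\pi l/n)\,\mathcal S_h^lv$ for $0\le l\le n$, and $y_l=0$ for all other integers $l$. Then $y_{l+1}-\mathcal S_hy_l$ has norm at most $\pi/n$ for $0\le l<n$, and vanishes otherwise. Parseval's identity and (23) give
$$\frac n2\|\mathcal S_h^nv\|^2\le\sum_l\|y_l\|^2\le\frac{C^2}{\varepsilon_h^2}\sum_l\|y_{l+1}-\mathcal S_hy_l\|^2\le\frac{C^2\pi^2}{n\varepsilon_h^2}.$$
This proves the upper bound on $\|\mathcal S_h^n\|$. ∎

## 4. Examples on Graded Meshes

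By Theorem 2, finding the iteration count is a question about $\mathcal H_a$. We answer it in three situations. Assumptions (A1)–(A3) and $\omega\ge\omega_0$ remain in force.

### 4.1 Star-Shaped Open Problems

**Corollary 3.** *Let $c=1$. Suppose that, for some choice of origin, $x\cdot\mathbf n\le0$ on $\Gamma_D$, $x\cdot\mathbf n=0$ on $\Gamma_N$, and $\inf_{\Gamma_I}x\cdot\mathbf n>0$. Then $N_{\rm iter}\lesssim\omega$. If also $a\lesssim1$, then $N_{\rm iter}\asymp\omega$.*

This includes the square of [1, Section 4.3], with the origin at the corner where the two Neumann walls meet. Linear growth in $\omega$ was observed there numerically.

*Proof.* Let $q\in\mathcal D_\lambda$ satisfy $\|q\|=1$ and $\|\mathcal H_aq\|=\lambda s$, with $s\le1$. Put $f=\mathcal H_aq+i\lambda aq$ and $\mathcal Mq=x\cdot\nabla q+\frac{d-1}2q$. The Rellich–Morawetz identity (cf. [22]) is
$$\|\nabla q\|^2+\lambda^2\|q\|^2=-2\operatorname{Re}\int_\Omega f\,\overline{\mathcal Mq}+\int_{\partial\Omega}2\operatorname{Re}(\partial_nq\,\overline{\mathcal Mq})+(x\cdot\mathbf n)(\lambda^2|q|^2-|\nabla q|^2).$$
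The boundary integrand is nonpositive on $\Gamma_D$, zero on $\Gamma_N$, and at most $C\lambda^2|q|^2$ on $\Gamma_I$. By (5), $\|a^{1/2}q\|^2+\|q\|_{\Gamma_I}^2\le s$. Summing (17) with the weight $a$ gives
$$\|a^{1/2}\nabla q\|\lesssim\lambda\|a^{1/2}q\|+\lambda^{-1}\|a^{1/2}f\|\lesssim\lambda s^{1/2}.$$
Hence $\|\nabla q\|^2+\lambda^2\lesssim\lambda s\|\nabla q\|+\lambda^2s$, which forces $s\gtrsim1$. Thus $\varepsilon_a\gtrsim1/\omega$. If $a\lesssim1$, then $\sigma_1^a\le\sigma_1^0+\sup a\lesssim1$ by (7), and so $\varepsilon_a\asymp1/\omega$. ∎

### 4.2 Damping a Trap with the Mesh

Suppose that unit absorption in a region $U\subset\Omega$ removes the trapping, in the sense that $\sigma_1^{\mathbf 1_U}\gtrsim1$ on $I_\omega$. Choose the mesh so that $\mathbf 1_U\le a\le\gamma$. It may be arbitrarily fine away from $U$, subject to (A2).

If $\|q\|=1$ and $\|\mathcal H_aq\|=\lambda s$, then (5) gives
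$$1\lesssim\|\mathcal H_{\mathbf 1_U}q\|/\lambda\le s+\|aq\|\le s+(\gamma s)^{1/2}.$$
Together with (7), this shows that $\sigma_1^a\asymp1$ on $I_\omega$. Hence $N_{\rm iter}\asymp\omega$, however large the solution operator of (1) may be. For smooth $\Omega$, Corollary 2 gives
$$\|\varphi_{\hat u}-\hat w_h\|^2\lesssim\|a^{1/2}\hat u\|^2+\omega^{-2}\|h^{1/2}f\|^2 .$$
A trap that the solution barely enters can therefore be left coarser than the rest of the mesh. The iteration then converges at the nontrapping rate, with little loss of accuracy.

### 4.3 A Waveguide

More numerical dissipation does not always mean fewer iterations. Let $\Omega=(-1,1)\times(0,\pi)$ and $c=1$, with the impedance condition at $x_1=1$ and the Neumann condition elsewhere. For $\omega^{-1/2}\le R\le\omega$, take any mesh satisfying (A2) and (A3) with
$$\omega a(x)=\omega^{-1}+R^2\min\{1,e^{\omega x_1}\}.$$
Such meshes are obtained by dyadic subdivision. In the right half of the guide $h^{P+1/2}\omega^{P+3/2}\asymp R$, so $R$ is the resolution parameter used in [1]. The left half is finely resolved outside a thin transition layer.

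**Theorem 3.** *For this problem, with integer $\omega\ge\omega_0$ and $\omega^{-1/2}\le R\le\omega$,*
$$N_{\rm iter}\asymp\omega^2\,(R+R^{-2}).$$

The count has order $\omega^3$ at both ends of the range, and order $\omega^2$ at $R\asymp1$. For large $R$ the coarse region reflects slowly travelling guided waves instead of absorbing them. This effect is known for a fixed discontinuous damping coefficient, which corresponds to $R=\omega^{1/2}$; see Nonnenmacher's appendix to [23], and Stahn [24].

*Proof.* Expanding in $\cos kx_2$ reduces $-\mathcal H_a$ to the operators
$$\mathcal Ty=-y''-\mu y+iVy,\qquad y'(-1)=0,\quad y'(1)+i\lambda y(1)=0,$$
where $\mu=\lambda^2-k^2$ and $V=\lambda a$. We write $x$ for $x_1$. Let $m$ be the smallest singular value of $\mathcal T$, and put $\ell=\min\{1,1/R\}$. Let $\chi$ be a cutoff that equals one for $x\le0$, vanishes near $[\ell,\infty)$, and satisfies $0\le\chi\le1$, $|\chi'|\lesssim\ell^{-1}$ and $|\chi''|\lesssim\ell^{-2}$.

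*Lower bound on $m$.* Let $\|y\|=1$ and $\eta=\|\mathcal Ty\|$. If $\mu\le-1$, the real part of $(\mathcal Ty,y)$ gives $\eta\ge1$. Suppose $\mu>-1$. The imaginary part gives $\int V|y|^2\le\eta$, and hence $\|y\|_{(0,1)}^2\lesssim\eta/R^2$.

The kernel $S(t)=\sin(\sqrt\mu\,t)/\sqrt\mu$ and its derivative are bounded on $[0,2]$, uniformly in $\mu>-1$. For $x\le0$, variation of constants applied to $\chi y$ gives
$$y(x)=\int_x^1S(t-x)\big\{\chi\,(iVy-\mathcal Ty)+2(\chi'y)'-\chi''y\big\}\,dt .$$
Integrating the middle term by parts, we obtain
$$|y(x)|^2\lesssim\eta^2+\eta\int\chi V+\ell^{-3}\eta/R^2\lesssim\eta^2+\eta\,(R+R^{-2}).$$
Since $\|y\|=1$, it follows that $m\gtrsim(R+R^{-2})^{-1}$ for all $\lambda\in I_\omega$ and all $k$.

*Upper bound on $m$.* Let $y\in H^2(-1,1)$ be real, with $y'(-1)=y(1)=0$. Put $r=y''+\mu y$ and $z=\mathcal T^{-1}y$. Then
$$\|y\|^2=y'(1)z(1)-\int rz+i\int Vyz,\qquad\lambda|z(1)|^2+\int V|z|^2\le\|y\|^2/m .$$
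The Cauchy–Schwarz inequality gives
$$m\|y\|^2\lesssim|y'(1)|^2/\lambda+\|V^{-1/2}r\|^2+\|V^{1/2}y\|^2. \tag{25}$$

For $R\le1$ take $\mu=\pi^2/16$ and $y=\cos(\pi(x+1)/4)$. Then $r=0$, and (25) gives $m\lesssim\omega^{-1}+R^2\lesssim R^2$.

For $R\ge1$ take $\mu=\pi^2/4$, with $y=\sin(\pi x/2)$ for $x\le0$ and $y=\frac\pi2x\chi(x)$ for $x\ge0$. Then $y'(1)=0$. The function $r$ is supported in $[0,1/R]$, where $|r|\lesssim R$ and $V\asymp R^2$. So (25) gives
$$m\lesssim R^{-1}+\omega^{-1}+R^2\omega^{-3}\lesssim R^{-1}.$$

Both values of $\mu$ are attained with $k=\omega$ and $\lambda=(\omega^2+\mu)^{1/2}$. For this $\lambda$ the quadratic term in (6) is $O(\omega^{-4})$, while $R+R^{-2}\le2\omega$. Hence $\varepsilon_a\asymp\omega^{-2}(R+R^{-2})^{-1}$, and Theorem 2 completes the proof. ∎

## 5. Conclusions

Under (A1)–(A3) and for large $\omega$, the small singular values of the upwind DG Helmholtz matrix are comparable to those of the Helmholtz operator with absorption $\omega(\omega h(x))^{2P+1}$. This determines the order of the worst-case WaveHoltz iteration count for closed, trapping and nontrapping problems. On quasi-uniform meshes dissipation can only lower that order, in line with the suggestion in [1]. On graded meshes, coarsening can either lower it or raise it.

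The constants depend on $P$, so the results do not compare two degrees at a fixed frequency. The estimate (15) uses spaces of total degree $P$, and tensor-product spaces would need a different argument. Inexact quadrature, time stepping and lower bounds for GMRES are not treated.

## Appendix A. The Layer Estimate in a Box

We prove (20) near one impedance wall, which we take to be $x_1=0$, with $\Omega\subset\{x_1>0\}$. Extend $q$ evenly across Neumann walls, oddly across Dirichlet walls, and by zero beyond the impedance walls and their images. In a direction with two reflecting walls the extension is periodic. We obtain a compactly supported function $\tilde q$ on the product of the $x_1$-axis with lines and circles. It vanishes for $x_1<0$. Put $\Phi=(\Delta+\lambda^2)\tilde q$.

Given a test function $\Psi$, fold it back to $\Omega$ with the same signs. The result $\psi$ satisfies the boundary conditions on $\Gamma_D$ and $\Gamma_N$. Green's formula gives
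$$\langle\Phi,\Psi\rangle=\int_\Omega f\psi+\int_{\Gamma_I}q\,(\partial_n\psi+i\lambda\psi).$$
By the trace inequality,
$$|\langle\Phi,\Psi\rangle|\lesssim b\,\|\Psi\|_{2,\{x_1>0\}},\qquad b=\|f\|_*+\lambda^{3/2}\|q\|_{\Gamma_I}.$$
Thus both $\Phi$ and $e^{-3\lambda x_1}\Phi$ have norm $O(b)$ in the dual of the weighted $H^2$ space.

Let $\eta$ and $\xi$ be the normal and tangential Fourier variables. Split $\tilde q=q_{\rm hi}+q_{\rm lo}$ according to whether $|\xi|>2\lambda$ or $|\xi|\le2\lambda$. In the first region $|\lambda^2-\eta^2-|\xi|^2|\gtrsim\lambda^2+\eta^2+|\xi|^2$, so $\|q_{\rm hi}\|\lesssim\lambda^{-2}b$.

In the second region we use the equation for $e^{-3\lambda x_1}\tilde q$. Its symbol is
$$(i\eta+3\lambda)^2-|\xi|^2+\lambda^2=10\lambda^2-\eta^2-|\xi|^2+6i\lambda\eta ,$$
which has modulus $\gtrsim\lambda^2+\eta^2$ when $|\xi|\le2\lambda$. Hence $\|e^{-3\lambda x_1}q_{\rm lo}\|\lesssim\lambda^{-2}b$.

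The weight is bounded below for $0<x_1<C/\lambda$. Summing over the impedance walls gives $\|q\|_\Lambda\lesssim\lambda^{-2}b$, which is (20). ∎
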